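# THE GROUPING EFFECT ALONG THE SOLUTION PATHS OF THE DOUBLY REGULARIZED SUPPORT VECTOR MACHINE

Claude

*Autonomous unpublished manuscript*

*Abstract:* The doubly regularized support vector machine (DrSVM) combines the hinge loss with the elastic-net penalty. Wang, Zhu and Zou (2006) showed that two standardized variables with correlation $\rho$ receive coefficients within $\sqrt n\sqrt{2(1-\rho)}/\lambda_2$ of each other, for every choice of the tuning parameters $\lambda_1,\lambda_2$. We prove an inequality that contains this one and separates the systematic difference between the variables from the noise. When they differ only by noise, the factor $\sqrt n$ becomes $\frac12\sqrt{\gamma\log\{n\lambda_2/(1-\rho)\}}+O_p(1)$, *simultaneously over all tuning parameters* and for any number of other variables. Here $\gamma=1$ along the path in $\lambda_2$, $\gamma=2$ along the path in $\lambda_1$, and $\gamma=3$ when both vary. All three constants are optimal. We also find the exact worst-case order as $\rho\to1$: the factor $\sqrt n$ eventually returns on each path, although it is absent at any prescribed tuning parameter. For smooth losses, the logarithm disappears from both paths.

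*Key words and phrases:* Elastic net, exchangeability, grouping effect, solution path, SVM.

## 1. Introduction

Many linear classifiers are fitted by minimizing a margin loss plus a penalty. Let $y\in\{1,-1\}^n$ be the class labels, and let $X=(x_{ik})$ be the $n\times p$ input matrix, with columns $x_1,\dots,x_p$. With the elastic-net penalty of Zou and Hastie (2005), the problem is

$$\min_{\beta_0,\beta}\ \sum_{i=1}^n\phi\big(y_i(\beta_0+(X\beta)_i)\big)+P_\lambda(\beta),\qquad P_\lambda(\beta)=\frac{\lambda_2}{2}\|\beta\|_2^2+\lambda_1\|\beta\|_1, \tag{1}$$

where $\lambda=(\lambda_1,\lambda_2)\in[0,\infty)\times(0,\infty)$. The hinge loss $\phi(t)=(1-t)_+$ gives the DrSVM. We write $\hat\beta=\hat\beta(\lambda)$ for the fitted coefficients.

### 1.1. Grouping inequalities

For an $M$-Lipschitz loss, Theorem 1 of Wang, Zhu and Zou (2006) states that

$$|\hat\beta_j-\hat\beta_l|\le\frac{M}{\lambda_2}\|x_j-x_l\|_1. \tag{2}$$

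If $x_j,x_l$ are standardized (centered, with unit length) and have correlation $\rho$, this gives

$$|\hat\beta_j-\hat\beta_l|\le\frac{M}{\lambda_2}\sqrt{2(1-\rho)}\cdot\sqrt n. \tag{3}$$

The least squares prototype is due to Zou and Hastie (2005), and Zhou (2013) removed its sign condition. Recent versions for other models, such as Tomo (2024) and Han, Modisette, Li and Haque (2026, Proposition 4), have the same worst-case form. An improvement faces two difficulties.

1. Inequality (2) is attained when $x_j-x_l$ is aligned with the labels (Section 4). A better bound must distinguish such a systematic difference from noise.

2. In practice $\lambda$ is chosen from the data after a solution path has been computed. Inequality (2) allows this, whereas a probability bound at a prescribed $\lambda$ does not. SVM paths can have exponentially many pieces (Gärtner, Jaggi and Maria (2012)), so a union bound over the pieces may gain nothing.

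### 1.2. Grouping along the solution paths

In this paper, we determine how large $|\hat\beta_j-\hat\beta_l|$ can become anywhere on a solution path. As an illustration, take the Gaussian model in the introduction of Wang, Zhu and Zou (2006), where five relevant variables are equicorrelated, and standardize the columns. Let $\lambda_2$ stay in a fixed interval $[a,4a]$, and let $p$ be arbitrary. For two relevant variables, (3) bounds $\lambda_2|\hat\beta_j-\hat\beta_l|$ by $\sqrt{2n(1-\rho)}$. We obtain

$$\sup_\lambda\ \lambda_2|\hat\beta_j-\hat\beta_l|\le(1+o_p(1))\sqrt{\tfrac{\gamma}{2}(1-\rho)\log n},$$

with $\gamma=1$, $2$ or $3$ according as $\lambda_2$, $\lambda_1$ or both vary. We also construct designs that attain each of the three constants.

Several ingredients come from earlier work. Comparing a fit with one that does not see a given column is the leave-one-predictor-out method of El Karoui, Bean, Bickel, Lim and Yu (2013); Reyero-Lobo, Thirion and Neuvial (2026) use such a comparison for a null variable at a fixed penalty. Invariance under swapping variables is familiar from knockoffs (Candès, Fan, Janson and Lv (2018)). Our discretization builds on the one-parameter approximate paths of Giesen, Jaggi and Laue (2010), Mairal and Yu (2012) and Giesen, Müller, Laue and Swiercy (2012), and on the approximation of convex bodies by Dudley (1974) and Bronshtein and Ivanov (1975). Miolane and Montanari (2021) control the lasso uniformly over a compact range of penalties under a Gaussian design. Here the other columns are arbitrary and the range of $\lambda$ is unrestricted.

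Section 2 proves the uniform inequality. Section 3 shows that it is sharp, and treats smooth losses. Section 4 gives two examples concerning the assumptions, and Section 5 discusses what remains open.

## 2. Uniform Grouping Effect of the DrSVM

Fix a pair $(j,l)$ and put $d=x_j-x_l$. We use two conditions.

**(L)** The loss $\phi$ is convex and nonnegative, $\phi(0)>0$, and all slopes of $\phi$ lie in a closed interval $J\ni0$ of length $M>0$.

For a nonincreasing loss, $M$ is the Lipschitz constant. Thus $M=1$ for the hinge, logistic and Huberized hinge losses.

**(N)** For some $\theta\in[0,1]$, the labels, the columns other than $j,l$, and $m=\theta x_j+(1-\theta)x_l$ are nonrandom. Moreover $d=b+\xi$, where $b$ is nonrandom and

$$E\exp(w^\top\xi)\le\exp\big(\nu^2\|w\|_\infty^2/2\big)\quad\text{for all }w\in\mathbb R^n. \tag{4}$$

For random data, (N) is applied conditionally. Usually $\theta=1/2$; other values serve to handle standardization. Define

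$$B=n\phi(0),\qquad K=\frac{B\lambda_2}{M^2\nu^2},\qquad \kappa=4|2\theta-1|\max(\|x_j\|_1,\|x_l\|_1).$$

A set $\Lambda$ of tuning parameters has *type* $\gamma=1$ if it is $\{\lambda_1\}\times(0,\infty)$, type $\gamma=2$ if it is $[0,\infty)\times\{\lambda_2\}$, and type $\gamma=3$ if it is $[0,\infty)\times(0,\infty)$.

**Theorem 1.** *Assume (L) and (N), let $\Lambda$ have type $\gamma$, and let $0<\delta<1$. With probability at least $1-\delta$, for all $\lambda\in\Lambda$ simultaneously,*

$$|\hat\beta_j-\hat\beta_l|\le\frac{M}{\lambda_2}\left[\|b\|_1+\kappa+\nu\left(\frac12\sqrt{\gamma\log_+K}+\sqrt{2\log\frac1\delta}+5\right)\right]. \tag{5}$$

*Here $\log_+=\max(\log,0)$. If $\nu=0$, the term containing $\nu$ is omitted.*

Every fixed data set satisfies (N) with $\theta=1/2$, $b=d$ and $\nu=0$, and then (5) is (2).

At the other extreme, suppose that interchanging $x_{ij}$ and $x_{il}$ in any set of rows leaves the law of the data unchanged. Condition on the labels, the other columns, $x_j+x_l$ and all $|d_i|$. The signs of the nonzero $d_i$ are then independent and symmetric, so (N) holds with $b=0$, $\kappa=0$ and $\nu=\|x_j-x_l\|_2$. No moment assumption is needed.

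### 2.1. Comparison with a tied problem

Let $\ell(f)=\inf_{\beta_0}\sum_i\phi(y_i(\beta_0+f_i))$. This function is convex, nonnegative and $M$-Lipschitz in the $L_1$-norm, and $\hat\beta$ is the unique minimizer of $Q(\beta)=\ell(X\beta)+P_\lambda(\beta)$. Let $\bar X$ be $X$ with both columns $j,l$ replaced by $m$, and set

$$W_\lambda(v)=\min_\beta\{\ell(\bar X\beta+v)+P_\lambda(\beta)\},\qquad V(\lambda)=W_\lambda(0)\in[0,B].$$

The function $W_\lambda$ is finite and convex. Choose a subgradient $-u_\lambda$ at zero, so that

$$W_\lambda(v)\ge V(\lambda)-u_\lambda^\top v\quad\text{for all }v. \tag{6}$$

These objects do not depend on $\xi$. Bounds on increments pass through infima, so the slopes of $W_\lambda$ in the variable $y_iv_i$ lie in $J$. Hence $u_\lambda$ belongs to the cube $\mathcal Q=\{u:-y_iu_i\in J\text{ for all }i\}$.

We say that a finite set $\mathcal U\subset\mathcal Q$ *supports $\lambda$ within $\epsilon$* if

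$$\ell(\bar X\beta+v)+P_\lambda(\beta)\ge V(\lambda)-\epsilon-\max_{u\in\mathcal U}u^\top v\quad\text{for all }\beta,v. \tag{7}$$

For example, $\{u_\lambda\}$ supports $\lambda$ within $0$, and $\{0\}$ supports every $\lambda$ within $B$.

**Lemma 1.** *If $\mathcal U$ supports $\lambda$ within $\epsilon$, then*

$$\lambda_2|\hat\beta_j-\hat\beta_l|\le\max_{u\in\mathcal U}|u^\top d|+M\kappa+\sqrt{2\lambda_2\epsilon}.$$

**Proof.** Put $t=\hat\beta_j-\hat\beta_l$, $\sigma=\hat\beta_j+\hat\beta_l$, $\eta=2\theta-1$ and $Z=\max_{\mathcal U}|u^\top d|$. Following Wang, Zhu and Zou (2006), let $\bar\beta$ be $\hat\beta$ with both entries $j,l$ replaced by their average. Then

$$X\hat\beta=\bar X\bar\beta+\tfrac12(t-\eta\sigma)d,\qquad P_\lambda(\hat\beta)\ge P_\lambda(\bar\beta)+\lambda_2t^2/4.$$

By (7),

$$Q(\hat\beta)\ge V(\lambda)-\epsilon-\tfrac12|t-\eta\sigma|Z+\lambda_2t^2/4. \tag{8}$$

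Let $\beta^\circ$ attain $V(\lambda)$. By uniqueness its entries $j,l$ are equal, say to $\sigma^\circ/2$. Replace them by $\theta\sigma^\circ$ and $(1-\theta)\sigma^\circ$ to obtain $\beta'$. Then $X\beta'=\bar X\beta^\circ$ and $Q(\beta')=V(\lambda)+\lambda_2(\eta\sigma^\circ)^2/4$. Strong convexity gives

$$Q(\beta')-Q(\hat\beta)\ge\frac{\lambda_2}{2}\|\beta'-\hat\beta\|_2^2\ge\frac{\lambda_2}{4}(t-\eta\sigma^\circ)^2,$$

and therefore

$$Q(\hat\beta)\le V(\lambda)-\lambda_2t^2/4+\lambda_2t\eta\sigma^\circ/2. \tag{9}$$

Moving one coefficient slightly toward zero shows that $\lambda_2|\hat\beta_k|\le M\|x_k\|_1$, and likewise $\lambda_2|\beta_j^\circ|\le M\|m\|_1$. So $\lambda_2|\eta\sigma|$ and $\lambda_2|\eta\sigma^\circ|$ are at most $M\kappa/2$. With $\tau=\lambda_2|t|$, (8) and (9) yield

$$\tau^2\le2\lambda_2\epsilon+(\tau+M\kappa/2)Z+\tau M\kappa/2.$$

If $\tau\le Z$ we are done. Otherwise $\tau^2\le2\lambda_2\epsilon+\tau(Z+M\kappa)$, which gives the claim. ∎

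For one prescribed $\lambda$, taking $\mathcal U=\{u_\lambda\}$ immediately gives (5) without the term in $K$. For uniformity we need a small set that supports a continuum of problems.

### 2.2. A small supporting set

**Lemma 2.** *Let $\Lambda$ have type $\gamma$, let $a>0$, and let $h\ge1$ be an integer. There is a nonrandom $\mathcal U\subset\mathcal Q$ with $|\mathcal U|\le4h^\gamma$ that supports, within $3B/(2h^2)$, every $\lambda\in\Lambda$ with $a\le\lambda_2\le2a$.*

**Proof.** For $z\in\{1/h,3/h,\dots,(2h-1)/h\}$ and integers $-2h^2\le k<h^2$, define

$$\Psi_z(\lambda)=\frac{V(\lambda)}{B}-\frac12\Big(\frac{\lambda_2}{a}-z\Big)^2,\qquad \Lambda_{z,k}=\Big\{\lambda\in\Lambda:\ a\le\lambda_2\le2a,\ \Psi_z(\lambda)\ge\frac{k}{h^2}\Big\}.$$

As an infimum of continuous functions, $V$ is upper semicontinuous, so these sets are closed. From each nonempty one choose a point with smallest first coordinate. Let $\mathcal U$ consist of $0$ and the vectors $u_{\lambda'}$ at the chosen points $\lambda'$.

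For $\gamma=3$ there are at most $3h^3$ points. For $\gamma=1$ the first coordinate is constant and the sets are nested in $k$, so one point for each $z$ suffices. For $\gamma=2$ we use only $z=1/h$, which gives at most $3h^2$ points.

To verify (7), fix $\lambda,\beta,v$, and put $x=\lambda_2/a$ and $s=a\|\beta\|_2^2/(2B)$. If $s\ge1$, then $P_\lambda(\beta)\ge B\ge V(\lambda)$, and (7) holds because $0\in\mathcal U$.

Suppose $s<1$, so that $x-s\in[0,2]$. If $\gamma\ne2$, choose $z$ within $1/h$ of $x-s$. Since $\Psi_z(\lambda)\in[-2,1]$, some $k$ in our range satisfies $k\le h^2\Psi_z(\lambda)\le k+1$. The point $\lambda'=(\lambda_1',ax')$ chosen from $\Lambda_{z,k}$ then has

$$\lambda_1'\le\lambda_1,\qquad\Psi_z(\lambda')\ge\Psi_z(\lambda)-h^{-2}.$$

The first inequality gives $P_\lambda(\beta)\ge P_{\lambda'}(\beta)+Bs(x-x')$. Using (6) and then the second inequality,

$$\begin{aligned}
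\ell(\bar X\beta+v)+P_\lambda(\beta)+u_{\lambda'}^\top v
&\ge V(\lambda')+Bs(x-x')\\
&\ge V(\lambda)-\frac{B}{h^2}+\frac B2\big\{(x'-z-s)^2-(x-z-s)^2\big\}.
\end{aligned}$$

The expression in braces is zero if $\gamma=2$, since then $x'=x$. Otherwise it is at least $-h^{-2}$. ∎

### 2.3. Proof of Theorem 1

If $\nu=0$, then $\xi=0$, and we apply Lemma 1 to $\{u_\lambda\}$, using $\|u_\lambda\|_\infty\le M$. Now let $\nu>0$. When $K\le1$, Lemma 1 applied to $\{0\}$ gives $\lambda_2|\hat\beta_j-\hat\beta_l|\le M\kappa+\sqrt2M\nu$, which implies (5).

For $i=0,1,\dots$, apply Lemma 2 to the strip $2^i\le K\le2^{i+1}$ with $h=2^{\lceil i/2\rceil}$. The resulting set $\mathcal U_i$ and its accuracy $\epsilon$ satisfy, on this strip,

$$|\mathcal U_i|\le12\cdot2^{\gamma i/2},\qquad2\lambda_2\epsilon=3KM^2\nu^2/h^2\le6M^2\nu^2.$$

Let $u_c$ be the center of $\mathcal Q$. Both $\|u_c\|_\infty$ and $\|u-u_c\|_\infty$, for $u\in\mathcal Q$, are at most $M/2$. For any $w$ with $\|w\|_\infty\le M/2$, (4) gives $P(|w^\top\xi|>M\nu x/2)\le2e^{-x^2/2}$. Since $\sum_i1/\{(i+1)(i+2)\}=1$, a union bound shows that, with probability at least $1-\delta$,

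$$|u_c^\top\xi|\le\frac{M\nu}{2}\sqrt{2\log\frac4\delta},\qquad
\max_{u\in\mathcal U_i}|(u-u_c)^\top\xi|\le\frac{M\nu}{2}\sqrt{2\log\frac{4|\mathcal U_i|(i+1)(i+2)}{\delta}}\quad\text{for all }i.$$

From $(i+1)(i+2)\le2(i+1)^2$ and $\log(1+i)\le\sqrt i$, we have

$$2\log\{4|\mathcal U_i|(i+1)(i+2)\}\le\gamma i\log2+4\sqrt i+2\log96\le\big(\sqrt{\gamma i\log2}+3.1\big)^2.$$

On the $i$th strip $i\log2\le\log K$, and always $|u^\top b|\le M\|b\|_1$. Lemma 1 now gives (5), because $\frac12\sqrt{2\log4}+1.55+\sqrt6<5$. ∎

### 2.4. Standardized variables

Standardizing each column separately couples the rows, so the analogue of (3) needs a short argument. Let $n\ge3$, and let $x_j,x_l$ be the standardized versions of raw columns $\tilde x_j,\tilde x_l$ with centered lengths $s_j,s_l>0$. The statistic of Pitman (1939) and Morgan (1939) is

$$T=\frac{\sqrt{n-2}\,(s_j^2-s_l^2)}{2s_js_l\sqrt{1-\rho^2}}.$$

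**Corollary 1.** *Assume (L). Suppose that, given the labels, the other columns and $\tilde x_j+\tilde x_l$, the law of $\tilde x_j-\tilde x_l$ is invariant under orthogonal maps fixing $\mathbf 1$ and $\tilde x_j+\tilde x_l$. Condition on $T$ and on $\rho\in[0,1)$, and put $\nu^2=2(1-\rho)n/(n-2)$. If $\Lambda$ has type $\gamma$, then with probability at least $1-\delta$, for all $\lambda\in\Lambda$,*

$$|\hat\beta_j-\hat\beta_l|\le\frac{M\nu}{\lambda_2}\left(\frac12\sqrt{\gamma\log_+K}+\sqrt{2\log\frac1\delta}+5+3|T|\right). \tag{10}$$

**Proof.** Condition on the labels, the other columns, $\tilde x_j+\tilde x_l$, the length of $\tilde x_j-\tilde x_l$, and its projection on $\mathcal E=\operatorname{span}(\mathbf 1,\tilde x_j+\tilde x_l)$. This fixes $s_j$, $s_l$ and $\rho$. With $\theta=s_j/(s_j+s_l)$ it also fixes $m$, which is the centered raw sum divided by $s_j+s_l$.

The projection $b$ of $d$ on $\mathcal E$ is fixed as well. The remainder $\xi$ is uniform on a sphere of radius at most $\|d\|_2$ in the $(n-2)$-dimensional space $\mathcal E^\perp$. The even moments of $w^\top\xi$ are at most those of a normal variable with the same variance, so

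$$E\exp(w^\top\xi)\le\exp\{\nu^2\|w\|_2^2/(2n)\}, \tag{11}$$

which implies (4).

With $\eta=2\theta-1$, we have $d^\top m=\eta(1-\rho)$ and $\|m\|_2^2\ge(1+\rho)/2$. Thus $\|b\|_2=|d^\top m|/\|m\|_2\le\sqrt2|\eta|$, and $\|b\|_1+\kappa\le(\sqrt2+4)\sqrt n|\eta|$. Finally,

$$\sqrt n|\eta|\le\frac{\sqrt n\,|s_j^2-s_l^2|}{4s_js_l}\le\frac{\nu|T|}{2}.$$

Theorem 1 gives (10). ∎

In the Gaussian model of Section 1.2, $\tilde x_j-\tilde x_l$ is a centered spherical normal vector, independent of the labels, the other columns and the sum. The corollary therefore applies. There $T$ is the $t$-statistic for regressing the difference on the sum, and it has the $t_{n-2}$ distribution.

## 3. Sharpness of the Uniform Bound

For the lower bounds, let $n=2r$, $y=(\mathbf 1_r,-\mathbf 1_r)$, $0\le\rho<1$ and $\Delta=\sqrt{2(1-\rho)}$. Fix a centered vector $m=(m',m')$ with $\|m\|_2^2=(1+\rho)/2$. Let

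$$x_j=m+d/2,\qquad x_l=m-d/2,\qquad d\text{ uniform on the sphere of radius }\Delta\text{ in }\{\mathbf 1,m\}^\perp. \tag{12}$$

These columns are standardized and have correlation $\rho$, and Corollary 1 applies with $T=0$. For $a>0$, put $K_a=na/\Delta^2$ and $H=\min(n,K_a)$.

**Theorem 2.** *Consider the hinge loss and the model (12). There is an absolute constant $c>0$, and for each $\varepsilon\in(0,1)$ a number $H_0$, such that the following hold whenever $H\ge H_0$ and $\gamma\in\{1,2,3\}$.*

*(a) There is a nonrandom choice of the other columns, all standardized, and a set $\Lambda$ of type $\gamma$ such that, with probability at least $1-\varepsilon$,*

$$\sup_{\lambda\in\Lambda,\ a\le\lambda_2\le4a}\lambda_2|\hat\beta_j-\hat\beta_l|\ge(1-\varepsilon)\frac\Delta2\sqrt{\gamma\log H}.$$

*(b) The same statement holds with right-hand side $c\Delta\sqrt{\min(n,\log K_a)}$.*

By (a), the leading constants in (5) and (10) are exact whenever $H\to\infty$ and $K_a\le n^{1+o(1)}$. This includes the case of fixed $\rho$ and $a$. By (b), (3) and (10), for all large $H$ the worst-case order of the supremum is

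$$\sqrt{(1-\rho)\min\Big\{n,\ \log\frac{na}{1-\rho}\Big\}}.$$

The next result shows that, on either path, the logarithm is caused by the corner of the hinge.

**Theorem 3.** *Assume (L), (N) and (11), and let $\phi'$ be $M'$-Lipschitz. If $\Lambda$ has type 1 or 2, then with probability at least $1-\delta$, for all $\lambda\in\Lambda$,*

$$\lambda_2|\hat\beta_j-\hat\beta_l|\le M(\|b\|_1+\kappa)+C\nu\sqrt{M'\phi(0)\log(e/\delta)},$$

*where $C$ is an absolute constant.*

### 3.1. Proof of Theorem 2

We build a design whose dual path passes close to many well-separated target vectors. One of them is then unusually well aligned with $d$. Fix $0<\zeta\le1/10$. Unless stated otherwise, limits refer to $H\to\infty$.

Let $\mathcal B=\{u:0\le y_iu_i\le1,\ \mathbf 1^\top u=0\}$. By quadratic programming duality, $\lambda_2\hat\beta_k=\operatorname{sign}(x_k^\top\hat u)(|x_k^\top\hat u|-\lambda_1)_+$, where $\hat u$ maximizes

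$$y^\top u-\frac1{2\lambda_2}\sum_{k=1}^p(|x_k^\top u|-\lambda_1)_+^2 \tag{13}$$

over $\mathcal B$. Consequently

$$\lambda_2|\hat\beta_j-\hat\beta_l|\ge|d^\top\hat u|-2\lambda_1. \tag{14}$$

We call the subtracted term in (13) the *cost*. Comparison with $u=0$ shows that the cost of $\hat u$ is at most $n$.

**The Targets**

Call the pair of rows $(i,r+i)$ a *cell*. An assignment $\alpha\in[0,1]^r$ of values to the cells defines the vector $(\alpha,-\alpha)\in\mathcal B\cap m^\perp$.

On a block of $R$ cells we define $N$ such vectors $u^1,\dots,u^N$. Put $t_k=1+k/N$ and $q=2\lceil(1-3\zeta)R/2\rceil$. The target $u^k$ has

- a binary word with exactly $q/2$ ones on $q$ cells, any two words differing in at least $(1-\zeta)q/2$ places;
- the value $\log t_k$ on $\lceil\zeta R\rceil$ further cells;
- the values $1$, $k/N$, $1-k/N$ on three further cells, the first being the *anchor*;
- in part (a) only, the $k$th unit vector on $N$ further cells, the *markers*.

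All remaining cells have value zero.

The words exist if $N\le\exp(\zeta^2q/8)$. Indeed, draw them independently in the form $(z,\mathbf 1-z)$, with $z$ uniform on $\{0,1\}^{q/2}$. By Hoeffding's inequality, a given pair is too close with probability at most $\exp(-\zeta^2q/4)$.

For large $H$, our choices below satisfy this condition, $R\ge n/7$, and in part (a) also $N\le n^{1-\zeta}$. Hence all the cells fit in the block. With $S=2\lceil\zeta R\rceil$, we then have

$$y^\top u^k=s_0+S\log t_k,\qquad s_0\ge q\ge2S,$$

where $s_0$ does not depend on $k$. The first two of the three special cells provide a vector $w$ with $w^\top u^k=t_k$ for all $k$.

If $N\to\infty$, then with probability tending to one,

$$\max_kd^\top u^k\ge(1-3\zeta)\Delta\sqrt{(R/n)\log N},\qquad\max_k|d^\top u^k|\le2\Delta\sqrt{\log N}. \tag{15}$$

To see this, write $d=\Delta\Pi g/\|\Pi g\|_2$, where $g$ is standard normal and $\Pi$ projects on $\{\mathbf 1,m\}^\perp$. Then $d^\top u^k=\Delta g^\top u^k/\|\Pi g\|_2$, and $\|\Pi g\|_2/\sqrt n\to1$ in probability. Since $\|u^k\|_2^2\le2R\le n$, a union bound gives the second inequality.

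For the first, $\|u^k-u^i\|_2^2\ge(1-\zeta)q$ when $i\ne k$. The Sudakov–Fernique comparison with independent $N(0,(1-\zeta)q/2)$ variables gives

$$E\max_kg^\top u^k\ge(1-o(1))\sqrt{(1-\zeta)q\log N}.$$

By the Gaussian Poincaré inequality, this maximum has variance at most $2R$. Since $(1-\zeta)(1-3\zeta)>(1-3\zeta)^2$, (15) follows.

**Three Ways to Select a Target**

Fix $k$. In each of three cases we give a finite set $\mathcal V\ni u^k$, a function $F$, a linear function $G$ and a gap $\Gamma>0$ such that

$$F(u)-F(u^k)\le G(u)-G(u^k)\ \text{ on }\mathcal B,\qquad G(v)\le G(u^k)-\Gamma\ \text{ on }\mathcal V\setminus\{u^k\}. \tag{16}$$

The function $t\mapsto t/t_k-\log t$ has its minimum at $t_k$, and its second derivative is at least $1/4$ on $[1,2]$. Hence

$$x-1-\log x\ge\frac1{8N^2}\quad\text{for }x=t_i/t_k,\ i\ne k. \tag{17}$$

*Case I.* Take $\lambda_2=at_k^2\in[a,4a]$, $F(u)=y^\top u-aS(w^\top u)^2/(2\lambda_2)$ and $\mathcal V=\{0,\pm u^1,\dots,\pm u^N\}$. Let $G(u)=y^\top u-Sw^\top u/t_k$, the derivative of the concave function $F$ at $u^k$. Then $G(u^i)=s_0+S(\log t_i-t_i/t_k)\ge0$ and $G(u^k)\ge S$. By (17), (16) holds with $\Gamma=S/(8N^2)$.

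*Case II.* Take $F(u)=G(u)=y^\top u$ and $\mathcal V=\{0,u^1,\dots,u^k\}$. Then (16) holds with $\Gamma=S/(2N)$.

*Case III.* Take $F(u)=y^\top u$ and $\mathcal V=\{\pm(t_k/t_i)u^i:1\le i\le N\}$. Let $A(u)$ be the coordinate of $u$ in the positive row of the anchor, and put $G=F-\mu A$ with $\mu=s_0+S(\log t_k-1)\ge0$. The first part of (16) holds because $A\le1=A(u^k)$ on $\mathcal B$. With $x=t_i/t_k\in[1/2,2]$,

$$G\big(\pm(t_k/t_i)u^i\big)=\pm S(1+\log x)/x.$$

Since $1+\log x>0$, (17) gives the second part with $\Gamma=S/(16N^2)$.

We use these cases as follows.

| Part | $\gamma$ | Case | $R$ | $N$ |
|---|---|---|---|---|
| (a) | 1 | I | $r$ | $\lfloor H^{(1-\zeta)/2}\rfloor$ |
| (a) | 2 | II | $r$ | $\lfloor H^{1-\zeta}\rfloor$ |
| (a) | 3 | I and II, on disjoint blocks | $\lfloor r/3\rfloor$ and $\lfloor2r/3\rfloor$ | as in the two rows above |
| (b) | 1, 3 | I | $r$ | $\lfloor\min(K_a^{1/3},e^{n/3200})\rfloor$ |
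| (b) | 2 | III | $r$ | $\lfloor\min(K_a^{1/3},e^{n/3200})\rfloor$ |

In part (b) we take $\zeta=1/10$. For $\gamma=2$ we fix $\lambda_2=a$.

**The Design**

The design depends on an integer $L$, which will tend to infinity with $n,\rho,a$ fixed. In every case $\lambda_1\to0$ as $L\to\infty$.

To *impose* a vector $v$ at scale $\omega>0$ means to include $2\lceil L/\omega^2\rceil$ copies of the column $\omega v$. Their cost is zero if $|v^\top u|\le\lambda_1/\omega$, and is always at least $L(|v^\top u|-\lambda_1/\omega)_+^2/\lambda_2$. The cost of $\hat u$ is at most $n$, so every limit point $u$ of $\hat u$ as $L\to\infty$ satisfies

$$|v^\top u|\le\lim_{L\to\infty}\lambda_1/\omega.$$

First impose, at scale 1, an orthonormal basis of the orthogonal complement of all the targets. Every limit point then lies in their span. We add the following columns.

- *Case I, both parts.* Include $2k_0$ copies of $\sqrt{aS/(2k_0)}\,w$, with $k_0$ independent of $L$ and so large that these columns have length at most one. Their cost is at most $aS(w^\top u)^2/(2\lambda_2)$, and converges to it uniformly on $\mathcal B$.

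- *Part (a).* Expand a limit point in the targets of a block. Since it belongs to $\mathcal B$, the markers force the coefficients to be nonnegative, and the anchor forces their sum to be at most one. Case I needs nothing more, and for $\gamma=1$ we take $\lambda_1=0$. In Case II, impose the coordinate vector of the positive row of marker $i$ at scale $L^{2i-2N-2}$, for each $i$. To select $k$, take $\lambda_1=L^{2k-2N-1}$. This forces the coefficients with $i>k$ to vanish.

- *Part (b).* Consider the polytope $\operatorname{conv}\{\pm u^i\}$ in Case I, or $\operatorname{conv}\{\pm u^i/t_i\}$ in Case III. Within its span, it is described by finitely many inequalities $|v^\top u|\le1$. Impose these $v$ at scale $1/L$. Take $\lambda_1=1/L$ in Case I and $\lambda_1=t_k/L$ in Case III.

In every case, the part of a limit point on each block lies in $\operatorname{conv}\mathcal V$. The imposed columns have zero cost at the selected target, or at the sum of the two selected targets when there are two blocks. The columns do not depend on which targets are selected; only $\lambda$ does.

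It remains to standardize. Centering does not change (13) on $\mathcal B$. For large $L$, each added column $x$ then has length at most one and occurs an even number of times. Replace each pair of copies by $x+e$ and $x-e$, where $e=(e',e')$ is centered, orthogonal to $x$, and satisfies $\|e\|_2^2=1-\|x\|_2^2$. By convexity the cost does not decrease anywhere. It is unchanged on the span of the targets, to which $e$ is orthogonal. So all lower bounds on the cost, and its values at the targets, are preserved.

**Conclusion of the Proof**

Fix $d$ satisfying (15) on each block. On each block select the target maximizing $d^\top u^k$. Let $u^*$ be the sum of the selected targets, and put $Z=d^\top u^*$. Let $N_*$ be the largest $N$ in use, and put $D=\Delta\sqrt{\log N_*}$. By (15), $D/4\le Z\le4D$.

Since $m^\top u^*=0$, columns $j,l$ together cost at most $Z^2/(4a)$ at $u^*$. Compare (13) at $\hat u$ and at $u^*$, and pass to a limit point $u$ as $L\to\infty$. With $F$ summed over the blocks, we get

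$$F(u)\ge F(u^*)-\frac{Z^2}{4a}.$$

On each block, write $u$ as a convex combination of $\mathcal V$, and let $\pi$ be the weight not placed on the selected target. By (16), $\pi\le4D^2/(a\Gamma)$. Since $S\ge2\zeta n/7$,

$$\pi=O\Big(\frac{H^{1-\zeta}\log H}{\zeta K_a}\Big)\ \text{ in (a)},\qquad\pi=O\big(K_a^{-1/3}\log K_a\big)\ \text{ in (b)}.$$

Both bounds tend to zero. Also $|d^\top v|\le4D$ on $\mathcal V$. Hence $d^\top u\ge(1-o(1))Z$, with a nonrandom error term. By (14), at the selected tuning parameters,

$$\liminf_{L\to\infty}\lambda_2|\hat\beta_j-\hat\beta_l|\ge(1-o(1))Z. \tag{18}$$

In part (a), the sum of $\sqrt{(R/n)\log N}$ over the blocks is asymptotic to $\sqrt{(1-\zeta)\log H}$ multiplied by

$$\frac12,\qquad\frac1{\sqrt2},\qquad\frac1{\sqrt{12}}+\frac1{\sqrt3}$$

for $\gamma=1,2,3$ respectively. Each of these numbers equals $\sqrt\gamma/2$. By (15), for small $\zeta$ and large $H$ the right side of (18) strictly exceeds the bound claimed in (a).

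In part (b), $Z\ge0.7\Delta\sqrt{(\log N)/2}$, so the same holds for a small absolute $c$.

For large $H$, (15) holds on all blocks with probability at least $1-\varepsilon/2$. By Fatou's lemma, some nonrandom $L$ gives the claimed inequality with probability at least $1-\varepsilon$. ∎

### 3.2. Proof of Theorem 3

Smoothness gives $\phi(t+h)+\phi(t-h)\le2\phi(t)+M'h^2$, and hence $W_\lambda(v)+W_\lambda(-v)\le2V(\lambda)+M'\|v\|_2^2$. Applying (6) at $-v$,

$$W_\lambda(v)\le V(\lambda)-u_\lambda^\top v+M'\|v\|_2^2. \tag{19}$$

If $\lambda\le\lambda'$ coordinatewise, then $W_\lambda\le W_{\lambda'}$. Use (6) at $\lambda$ and (19) at $\lambda'$, with $v=(u_{\lambda'}-u_\lambda)/(2M')$, to obtain

$$\|u_{\lambda'}-u_\lambda\|_2^2\le4M'\{V(\lambda')-V(\lambda)\}.$$

In the same way, $W_\lambda\ge0$ gives $\|u_\lambda\|_2^2\le4M'V(\lambda)$.

A set of type 1 or 2 is totally ordered. So $\{0\}\cup\{u_\lambda:\lambda\in\Lambda\}$ has diameter at most $D=2\sqrt{M'B}$. Partitioning the range $[0,B]$ of $V$ shows that its Euclidean covering numbers satisfy $\mathcal N(s)\le1+D^2/s^2$.

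By (11) and the tail form of Dudley's inequality (Vershynin (2018, Theorem 8.1.6)), with probability at least $1-\delta$,

$$\sup_{\lambda\in\Lambda}|u_\lambda^\top\xi|\le\frac{C'\nu}{\sqrt n}\left(\int_0^D\sqrt{\log\mathcal N(s)}\,ds+D\sqrt{\log\frac2\delta}\right)\le C\nu\sqrt{M'\phi(0)\log\frac e\delta}.$$

Lemma 1 with $\mathcal U=\{u_\lambda\}$ completes the proof. ∎

## 4. Two Examples

Both examples have balanced classes, $p=2$, $x_1=-x_2=d/2$ and $\lambda_1=0$. Write $t=\beta_1-\beta_2$. For given $t$, the smallest penalty is $\lambda_2t^2/4$.

### 4.1. A systematic difference

Take the hinge loss, $d=y$ and $\lambda_2\ge n/2$. The objective reduces to $n(1-t/2)_++\lambda_2t^2/4$, which is minimized at $t=n/\lambda_2=\|d\|_1/\lambda_2$. So (2) is attained, and the term $\|b\|_1$ in (5) cannot be reduced.

### 4.2. A nonconvex loss

Take the ramp loss $\phi(s)=\min\{2,(1-s)_+\}$ and $\lambda_2=n$. Let the $d_i$ be independent random signs on the positive class, and zero on the negative class. Then (N) holds with $b=0$, $\kappa=0$ and $\nu^2=n/2$.

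Since $\phi(s)+\phi(-s)=2$, the total loss is at least $n-n|t|/4$ for every intercept. On the other hand, take $\beta_0=-1$ and $|t|=1/4$, giving $t$ the majority sign of the $d_i$. The objective is then at most $n-n/64$.

Every solution therefore has $\lambda_2|\hat\beta_1-\hat\beta_2|\ge n/16=\|d\|_1/8$. Thus convexity, which (2) does not require, cannot be dropped from Theorem 1.

## 5. Discussion

We have shown that the noise separating two variables contributes a factor $\sqrt{\log K}$ to the grouping bound, in place of $\sqrt n$, over the whole range of tuning parameters. The bound therefore holds after cross-validation or any other data-driven choice. Whenever $|\hat\beta_j|$ exceeds the right side of (5), variable $l$ is also selected, with the same sign. For a group of $k$ variables whose pairs each satisfy (N) conditionally, replacing $\delta$ by $\delta/k^2$ covers all pairs at once.

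Two questions remain open.

- When $K_a$ exceeds $n^{1+\epsilon}$ for a fixed $\epsilon>0$, Theorem 2 determines the order of the worst case but not its leading constant.

- The lower-bound designs use very many columns. In Theorem 2(a) with $\gamma=1$ we have $\lambda_1=0$, so if standardization is dropped, identical columns can be merged and $p\le n$ suffices. We do not know whether the constants for $\gamma=2,3$ are attained with $p$ polynomial in $n$.
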